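# MAXIMUM MARGIN FORCES EXACT GROUP REPRESENTATIONS IN NON-EXPANSIVE STATE SPACE LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

State-space layers trained on short words of a finite group have been observed to learn a representation of that group, although a wide layer can fit the same data in many ways that fail on longer words. We prove that margin maximization forces this outcome. We consider one selective layer with non-expansive transitions, additive inputs, a linear readout and unrestricted width, and we normalize its margin by the readout norm and the state radius. For every finite group, every generating set of diameter Δ and every non-constant labelling, each maximum-margin layer on the words of length at most 2Δ+1 is an exact orthogonal representation and is correct at all lengths. No learning rule achieves this from length 2Δ−2. With a larger finite training length, the conclusion holds for every compact block architecture that solves the task with positive margin, including quaternionic blocks on $A_5$. Minimum-norm interpolation by dense layers likewise recovers targets driven by finitely many rotations, even when these generate an infinite group. Finally, we show that gradient flow with weight decay finds an exact representation with high probability, given an expressible task, suitably sampled words, sufficiently many rotation blocks and a small learning rate for the rotations.

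## 1 INTRODUCTION

The state tracking ability of a state-space model (SSM) is usually tested by training it on short words of a group and evaluating it on long ones. The accompanying theory mostly asks whether *some* choice of weights is correct at all lengths (Merrill et al., 2024; Grazzi et al., 2025; Siems et al., 2025; Shakerinava et al., 2026). This does not explain why short words should select those weights, since models can also fit short words through shortcuts (Liu et al., 2023).

The quaternionic SSM Icosian (Anonymous, 2027) makes the question concrete. Its authors note that generic rotations generate a free group and can therefore record the entire input. Their theory excludes this behaviour by assuming that only finitely many rotations are reached. Yet a layer trained on $A_5$, using only labels of words of length at most 40, ends up close to a homomorphism. Nothing in the architecture imposes the relations of $A_5$.

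In this work, we show that the margin imposes them. Once the training length passes a finite threshold, every optimal layer satisfies the group relations exactly, however wide it is. It also switches off its additive inputs and applies no decay to its states. The labels need not reveal the group element: one bit per word is enough. All results concern a single non-expansive layer with a linear readout. Our contributions are as follows:

- **Exact Length Generalization.** For dense transitions, every maximum-margin layer on words of length at most 2Δ+1 is a representation of the group. In the worst case, no learning rule can use a training length that is shorter by three.
- **Block Architectures and Infinite Groups.** The conclusion extends to every compact block architecture that can express the task. For Icosian on $A_5$, we compute the optimal margin and the share of the state held by each irreducible representation. For dense layers and regression targets, we also treat infinite rotation groups.
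- **Training.** With many rotation blocks and slowly trained rotations, gradient flow on the regularized cross-entropy reaches a global minimizer with high probability. For expressible tasks, small weight decay and an explicit distribution of training words, this minimizer is exact and correct at all lengths.

## 2 Preliminaries

### 2.1 Non-Expansive State-Space Layers

Let Σ be a finite alphabet. We write ∅ for the empty word and $\omega\omega'$ for concatenation.

**Definition 1 (Non-Expansive Layer).** *A layer of width $N$ with $k$ outputs is given by*

$$h(\varnothing)=h_0,\qquad h(\omega\kappa)=A_\kappa h(\omega)+b_\kappa,\qquad f(\omega)=Ch(\omega)+e,\tag{1}$$

*where $h_0,b_\kappa\in\mathbb R^N$, $C\in\mathbb R^{k\times N}$, $e\in\mathbb R^k$, and each $A_\kappa$ has operator norm at most 1.*

A *block* is a tuple $(A_\kappa)_{\kappa\in\Sigma}$ of such matrices, and an *architecture* is a set of blocks. A layer belongs to the architecture if its transitions are a direct sum of any finite number of these blocks. The *dense* architecture contains all blocks. An architecture is *compact* if its blocks have bounded size and those of each size form a closed set.

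The *Icosian architecture* consists of the blocks with $A_\kappa\in[0,1]\cdot\mathrm{SO}(4)$. It is compact. So are the architectures of complex diagonal transitions and of gated products of a fixed number of Householder maps in a fixed dimension.

### 2.2 Group Tasks and Margins

A *task* consists of a finite group $G$, a generating set $\Sigma\subseteq G$, and a surjective labelling $\ell:G\to\{1,\dots,k\}$ with $k\ge2$. The word $\omega=(\kappa_1,\dots,\kappa_T)$ has product $g(\omega)=\kappa_T\cdots\kappa_1$ and label $\ell(\omega)=\ell(g(\omega))$. The *diameter* Δ is the least number such that every element is the product of a word of length at most Δ. We put $\sigma=|\Sigma|+1$.

**Definition 2 (Margin).** *The gap of a layer at ω is $\gamma(\omega)=f_{\ell(\omega)}(\omega)-\max_{i\ne\ell(\omega)}f_i(\omega)$. For a set $S$ of words, the radius $R$ is the supremum of $|h(\omega)|$ over all prefixes of words in $S$. If $0<R\|C\|_F<\infty$, the margin on $S$ is*

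$$m=\frac{\inf_{\omega\in S}\gamma(\omega)}{R\,\|C\|_F}.$$

This is the classical ratio of margin to radius, applied to the states. For a layer of pure rotations, $R=|h_0|$.

**Definition 3 (Exact Layer).** *A layer is exact if $b_\kappa=0$ for all κ and there is a map $\varphi:G\to\mathbb R^N$ with*

$$A_\kappa\varphi(y)=\varphi(\kappa y),\qquad h(\omega)=\varphi(g(\omega))$$

*for all $\kappa\in\Sigma$, all $y\in G$ and all non-empty words ω.*

On the span of φ, the transition of a word then depends only on its product. These transitions form a group of contractions, so they give an orthogonal representation of $G$.

A real irreducible representation is *admissible* if some block of the architecture restricts to it on an invariant subspace. A *representation layer* has $h(\omega)=\pi(g(\omega))h_0$, where π is an orthogonal direct sum of admissible representations. It can be realized in the architecture with one block per summand. Let $m^*$ be the supremum of the margins of representation layers on the set of all words, or 0 if none is positive. For the dense architecture, one-hot states give $m^*\ge|G|^{-1/2}$.

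## 3 Exact Representations from Short Words

All proofs are in Appendix A.

### 3.1 Dense Transitions

**Theorem 1 (Maximum-Margin Layers Are Exact).** *Fix a task and the dense architecture. Let $L=2\Delta+1$, and let $S$ be any set containing all words of length at most $L$.*

*(i) The largest margin on $S$ is $m^*$, and it is attained. Every layer attaining it is exact and labels every word correctly.*

*(ii) A layer with margin $m\ge(1-\varepsilon)m^*$ on $S$, where $0<\varepsilon<1$, is correct on all words of length at most*

$$\frac{m}{6\sqrt{\sigma|G|\varepsilon}}-L.$$

For non-empty test words, the proof uses at most $\sigma|G|^2$ words of $S$. When $\Sigma=G$, these are the words of lengths two and three.

The idea is to average the outputs over training words with a given product. This can only increase the worst gap. For suitably chosen words, the average is a convolution on $G$, and hence the output of a representation layer. That layer has a strictly smaller radius unless the original layer was already exact.

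For finite $S$, the optimum can be found by a semidefinite program in $e$ and the Gram matrix of the prefix states and readout rows. Indeed, a non-expansive affine map sending each $h(\omega)$ to $h(\omega\kappa)$ exists exactly when $|\sum a_\omega h(\omega\kappa)|\le|\sum a_\omega h(\omega)|$ for all coefficients with sum zero. This is a linear matrix inequality.

**Proposition 1 (Sharpness).**

*(i) For every $\Delta\ge2$, there are two tasks of diameter at most Δ whose labels agree up to length $2\Delta-2$ and differ at length $2\Delta-1$.*

*(ii) The order $\varepsilon^{-1/2}$ in Theorem 1(ii) cannot be improved.*

*(iii) Suppose that $k=2$ and the bound $\|A_\kappa\|\le1$ is dropped. For every $L\ge\Delta$, there are layers with margin arbitrarily close to the supremum on words of length at most $L$ that mislabel every word of length $L+1$.*

### 3.2 Block Architectures

Averaging may create representations that a small block cannot hold. Inserting additional random tokens suppresses them.

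**Theorem 2 (Expressivity Implies Exact Generalization).** *Fix a task and a compact architecture in which some layer has positive margin on the set of all words. Then $m^*>0$, and both parts of Theorem 1 hold within this architecture for some finite $L$.*

*Suppose moreover that blocks have size at most $s$, and that every complex irreducible constituent of an inadmissible representation has dimension at least $d>s$. Then one may take*

$$L=(n+2)\Delta+1,\qquad n=\left\lceil\frac{\log\big(2/(m^*)^2\big)}{\log(d/s)}\right\rceil.$$

Part (i) of both theorems also holds when the readout depends on the current token, at the cost of one more token of training length (Appendix A.2).

### 3.3 Instantiation: Icosian on $A_5$

The irreducible representations of $A_5$ are real. We denote them by their dimensions, $\mathbf1,\mathbf3,\mathbf3',\mathbf4,\mathbf5$.

**Corollary 1 (The Optimal Icosian Layer).** *Let $G=A_5$, with a separate label for each element. In the Icosian architecture, $m^*=15/(16\sqrt{60})$, and training length $25\Delta+1$ suffices. In every maximum-margin layer:*

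*(i) each block with a non-zero state carries a faithful homomorphism $A_5\to\mathrm{SO}(4)$;*

*(ii) the representations $\mathbf3,\mathbf3',\mathbf4$ hold the fractions $\frac38,\frac38,\frac14$ of the squared state norm.*

Every block in use therefore has defect zero in the sense of Anonymous (2027, Definition 4). On these blocks, the finiteness hypothesis of that paper follows from optimality. With all sixty elements as tokens, the required length is 26.

### 3.4 Infinite Rotation Groups

Now let the tokens be arbitrary matrices in $\mathrm O(d)$, and let $G$ be the compact group they generate. Consider a regression target $F(\omega)=C_*\,g(\omega)\,h_*$, which may reveal only one coordinate of the rotated vector.

Let $u$ be uniform on the σ words of length at most one. Let ξ be the $L^2(G)$ norm of the operator $\psi\mapsto\mathbb E\,\psi(g(u)\,\cdot)$ on mean-zero polynomials of degree at most four in the matrix entries.

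**Theorem 3 (Exact Recovery of Rotation Dynamics).** *Suppose $F$ is not constant. Then $\xi<1$, and there is $L=O\big(\log(d+1)/(1-\xi)\big)$ with the following property. Among dense layers with $f=F$ on the words of length at most $L$, the minimum of $R\|C\|_F$ is attained. Every minimizer is exact and has $f=F$ on all words.*

*If the tokens are permutation matrices, one may take $L=O(\sigma^2d^8\log(d+1))$.*

The last statement covers the indicator of any language accepted by a $d$-state permutation automaton. The length is polynomial in $d$, although the group may have $d!$ elements.

## 4 Reaching the Optimum by Gradient Flow

We now train a layer of $n_{\mathbb H}$ pure rotation blocks. Block $j$ has rotations $\rho_j\in\mathrm{SO}(4)^\Sigma$, shared by $p\ge4$ channels. Its initial state $B_j$ and readouts $C_{j,i}$ are $4\times p$ matrices. The outputs are

$$f_i(\omega)=e_i+\sum_j\langle C_{j,i},\rho_j(\omega)B_j\rangle,\qquad \sum_ie_i=0.$$

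Let ν be a finitely supported distribution of words in which every label occurs. With CE the cross-entropy and $\lambda>0$, the objective is

$$J=\mathbb E_\nu\,\mathrm{CE}(f(\omega),\ell(\omega))+\frac\lambda2\sum_j\big(\|B_j\|_F^2+\|C_j\|_F^2\big).\tag{2}$$

Let $J^*$ be its infimum over all numbers of blocks. We draw the rotations independently from Haar measure and the other weights from a non-degenerate Gaussian. We then run gradient flow at rate η on the rotations and rate 1 on the other weights.

**Theorem 4 (Gradient Flow Finds the Representation).** *Fix a task with $m^*>0$ in the Icosian architecture.*

*(i) For each ν and λ there are $c_1,c_2>0$ such that, with probability at least $1-c_1e^{-c_2n_{\mathbb H}}$ over the initialization, the flow converges to a layer with $J=J^*$ for all sufficiently small $\eta>0$.*

*(ii) For each sufficiently small λ, there is an explicit ν on words of length $O(\log(1/\lambda))$ for which every layer with $J=J^*$ is exact and correct on all non-empty words. If $\Sigma=G$, then ν draws a length followed by independent uniform tokens.*

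*(iii) Let ν be fixed and give positive mass to every word up to the length $L$ of Theorem 2. As $\lambda\to0$, the training margins of layers with $J=J^*$ tend to $m^*$.*

The constants depend on the task, and the threshold on η also depends on the initialization.

## 5 Related Work

**State Tracking with SSMs.** Expressivity results for rotation blocks are given by Anonymous (2027) and Jia (2026), and the latter also proves local convergence results. Closest to our question, Sarkar et al. (2026) derive exact representations at minimal width from correctness on *all* words. They observe that finite tests do not imply their hypothesis. We use finitely many words and no bound on the width, and assume optimality of the margin instead.

**Length Generalization.** Huang et al. (2025) give asymptotic guarantees for transformers under an idealized regularizer. Chen et al. (2025) bound the training length needed by minimum-complexity learners, including learners that minimize the number of automaton states. Cohen-Karlik et al. (2023) prove extrapolation for overparameterized time-invariant linear RNNs under a balancedness condition. For a single token, Theorem 3 is a form of super-resolution by total-variation minimization, where Candès & Fernandez-Granda (2014) obtain sharper bounds. Our results allow non-commuting transitions.

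**Margins and Optimization.** Morwani et al. (2024) show that margin maximization selects irreducible representations in shallow networks trained on the multiplication tables of certain groups. Their inputs have fixed length. Weak regularization approaches the maximum margin (Wei et al., 2019), and we reuse that argument in Theorem 4(iii). Theorem 4(i) combines the many-particle, slow-position regime of Chizat (2022) with the rank-deficiency argument for factorized convex programs (Burer & Monteiro, 2003).

**Harmonic Analysis.** A convolution of two square-integrable functions is a coefficient of the regular representation (Eymard, 1964). Gowers & Hatami (2017) use averaging over a group to turn approximate representations into exact ones of larger dimension. Lemma 1 adapts these ideas to affine recurrences. Lemma 3(ii) is a standard quasirandomness estimate (Gowers, 2008), and Proposition 1(i) uses an extremal word for the theorem of Fine & Wilf (1965).

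## 6 Conclusion

For one non-expansive layer with a linear readout, the maximum-margin fit to the short words of a group is an exact representation. For dense transitions, the required length is essentially the least that any learner can use in the worst case. For compact block architectures, solving the task with positive margin is enough to guarantee the same outcome at some finite length. This gives a possible explanation for the homomorphisms observed in trained Icosian layers, and it predicts which representations an optimal layer uses.

**Limitations.** We do not treat depth, nonlinear readouts, normalization or rounding. We also omit Icosian's trapezoidal input term and allow its decay gate to equal 1, a value that the implementation only approaches. The training set must contain a specific family of words. Theorem 4 is qualitative: it gives no polynomial bound on the number of blocks or the training time.

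## A PROOFS

### A.1 Averaging a Layer into a Representation

**Conventions.** Write $A(\omega)=A_{\kappa_T}\cdots A_{\kappa_1}$. The difference $h(\omega\omega')-A(\omega')h(\omega)$ depends only on $\omega'$. For a fixed label, the gap is a concave and $\sqrt2$-Lipschitz function of the output vector.

For each $y\in G$, fix a word $w_y$ of length at most Δ with product $y$. For $\kappa\in\Sigma$, choose $w_\kappa=(\kappa)$. Let $v$ be a finitely supported random word, specified later. A *probe word* is a possible value of

$$\omega=w_y\,u\,v\,w_x,\tag{3}$$

where $x,y$ are uniform on $G$, $u$ is uniform on the words of length at most one, and all four are independent. Since $y$ is uniform, the product $g(\omega)=x\,g(v)\,g(u)\,y$ is uniform and independent of $(u,v,x)$.

**The Function Space.** Let $\mathcal H$ be the space of maps $\psi:G\to\mathbb R^N$, with $\|\psi\|^2=\mathbb E_y|\psi(y)|^2$. Define

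$$(r(z)\psi)(y)=\psi(yz),\qquad (T_\omega\psi)(y)=A(\omega)\,\psi(g(\omega)^{-1}y).$$

Then $r$ is an orthogonal representation of $G$. Each $T_\omega$ is a contraction commuting with $r$, and $T_{\omega\omega'}=T_{\omega'}T_\omega$. The equation $T_\kappa\psi=\psi$ says that $A_\kappa\psi(y)=\psi(\kappa y)$ for all $y$.

Put $P=\mathbb E\,T_u$ and $Q=\mathbb E\,T_v$. The variance identity gives

$$\mathbb E\|T_u\psi-P\psi\|^2=\mathbb E\|T_u\psi\|^2-\|P\psi\|^2\le\|\psi\|^2-\|P\psi\|^2.\tag{4}$$

Since $T_\varnothing$ is the identity, $\|P\psi\|=\|\psi\|$ implies $T_\kappa\psi=\psi$ for all κ.

Let $\mathcal H_+$ be the sum of the admissible isotypic components of $r$, and let $\mathcal H_-$ be its orthogonal complement. Every $T_\omega$ preserves both spaces. Subscripts ± denote the corresponding components or restrictions. Let $\theta(v)$ be the supremum of $\|Q|_{\mathcal H_-}\|$ over the layers of the architecture. All these operators split over blocks, so the supremum may be taken over single blocks.

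**Lemma 1 (Lifting).** *Let $\mu=\mathbb E_y\,h(w_y)$ and $\varphi(y)=h(w_y)-\mu$. There are a vector $e'$ and a linear map $\Lambda:\mathcal H\to\mathbb R^k$ with $\|\Lambda\|_F\le\|C\|_F$ such that, for the random word (3) and all $z\in G$,*

$$\mathbb E[f(\omega)\mid g(\omega)=z]=e'+\Lambda\,r(z)\,QP\varphi.\tag{5}$$

*Proof.* Define $\Lambda\psi=\mathbb E_x\,CA(w_x)\psi(x^{-1})$. If $c_i$ is row $i$ of $C$, Cauchy–Schwarz gives $|(\Lambda\psi)_i|\le|c_i|\,\|\psi\|$. Hence $\|\Lambda\|_F\le\|C\|_F$.

The output $f(\omega)$ equals $CA(w_x)A(v)A(u)\varphi(y)$ plus a term depending only on $(u,v,x)$. Conditioning on $g(\omega)=z$ leaves the law of $(u,v,x)$ unchanged, so this term contributes a constant $e'$. The conditioning also determines $y=g(u)^{-1}g(v)^{-1}x^{-1}z$. The first term therefore has conditional mean

$$\mathbb E_x\,CA(w_x)\,(QP\varphi)(x^{-1}z)=\Lambda\,r(z)\,QP\varphi.\qquad\square$$

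Let $f^+(z)=e'+\Lambda_+r(z)QP\varphi_+$. This is the output of a representation layer with radius at most $\|P\varphi_+\|$ and readout norm $\|\Lambda_+\|_F$. For every $z$, its distance from (5) is at most

$$\theta(v)\,\|\Lambda_-\|_F\,\|P\varphi_-\|.\tag{6}$$

**Lemma 2 (Margin Inequality).** *Suppose a layer with $R=\|C\|_F=1$ has margin $m$ on a set containing all probe words. Then*

$$m\le\max\{m^*,\sqrt2\,\theta(v)\}\,\|P\varphi\|.$$

*Proof.* By concavity, the function (5) has gap at least $m$ at every $z$. By the definition of $m^*$, the gap of $f^+$ is at most $m^*\|\Lambda_+\|_F\|P\varphi_+\|$ at some $z$. This also holds when $f^+$ is constant, since at least two labels occur. With (6), we obtain

$$m\le m^*\|\Lambda_+\|_F\|P\varphi_+\|+\sqrt2\,\theta(v)\|\Lambda_-\|_F\|P\varphi_-\|.$$

Now apply Cauchy–Schwarz and $\|\Lambda\|_F\le1$. □

**Lemma 3 (Suppressing Inadmissible Representations).**

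*(i) For a compact architecture there is $\theta_0<1$ such that $\theta(v)\le\theta_0^n$ when $v$ concatenates $n$ independent copies of $u$.*

*(ii) Under the dimension hypothesis of Theorem 2, $\theta(v)\le(s/d)^{n/2}$ when $v$ concatenates $n$ independent copies of $w_z$, with $z$ uniform on $G$.*

*Proof.* **Part (i).** Here $Q=P^n$. By compactness, it suffices to show that $\|P|_{\mathcal H_-}\|<1$ for each block. Otherwise, (4) gives a non-zero $\psi\in\mathcal H_-$ with $A_\kappa\psi(y)=\psi(\kappa y)$. The block then restricts to a representation π on the span of the values of ψ, and all constituents of π are admissible. The map $a\mapsto\pi(\cdot)a$ intertwines π with $r$ and sends $\psi(1)$ to ψ. Thus $\psi\in\mathcal H_+$, a contradiction.

**Part (ii).** It suffices to treat $n=1$. Entry $(i,j)$ of $Q$ is convolution with $a_{ij}(z)=A(w_z)_{ij}$. For a complex irreducible π of dimension at least $d$, Parseval's identity gives

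$$\|\mathbb E_z\,a_{ij}(z)\pi(z)\|_F^2\le\frac1d\,\mathbb E_z\,a_{ij}(z)^2.$$

This bounds the squared operator norm of that convolution on the inadmissible components. Summing over the entries gives $\|Q|_{\mathcal H_-}\|^2\le\mathbb E\|A(w_z)\|_F^2/d\le s/d$. □

### A.2 Proofs of Theorems 1 and 2

**Step 1: choose $v$ with $\sqrt2\,\theta(v)\le m^*$.** For the dense architecture $\mathcal H_-=0$, so take $v=\varnothing$.

For a compact architecture, take a layer with positive margin on all words. Rescaling states and outputs makes $R=\|C\|_F=1$ without changing the margin. Lemmas 2 and 3(i), with $n\to\infty$, then show that $m^*>0$. Lemma 3 now provides a suitable $v$. Let $L$ bound the lengths of the probe words. This gives the stated values of $L$.

**Step 2: $m^*$ is attained.** A representation layer may be restricted to the span of its states, which has dimension at most $|G|$. Only finitely many representations arise in this way. Normalize $|h_0|=\|C\|_F=1$ and $\sum e_i=0$. Every label occurs, so positive gaps force $|e_i-e_j|\le\sqrt2$. Compactness gives a maximizer, whose margin on $S$ is at least $m^*$.

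Conversely, every layer normalized to $R=\|C\|_F=1$ satisfies

$$\|\varphi\|^2+|\mu|^2=\mathbb E|h(w_y)|^2\le1.\tag{7}$$

By Lemma 2, its margin on $S$ is at most $m^*$.

**Step 3: a large margin forces the relations.** Let a normalized layer have margin $m\ge(1-\varepsilon)m^*$, where $0\le\varepsilon<1$. Lemma 2 gives $\|P\varphi\|^2\ge1-2\varepsilon$. By (7), $|\mu|^2\le2\varepsilon$. By (4),

$$\|T_\kappa\varphi-\varphi\|^2\le2\|T_\kappa\varphi-P\varphi\|^2+2\|\varphi-P\varphi\|^2\le4\sigma\varepsilon.$$

With $\delta=\sqrt{\sigma|G|\varepsilon}$, it follows that $|A_\kappa\varphi(y)-\varphi(\kappa y)|\le2\delta$ for all κ and $y$.

Next, $\mathbb E\|T_u\varphi\|^2\ge1-2\varepsilon$ and every term is at most 1. Hence $\|T_\kappa\varphi\|^2\ge1-2\sigma\varepsilon$. The words $w_y\kappa$ are prefixes of probe words, and φ has mean zero. Therefore

$$1\ge\mathbb E_y|h(w_y\kappa)|^2=\|T_\kappa\varphi\|^2+|A_\kappa\mu+b_\kappa|^2.$$

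Since $|G|\ge2$, both $|\mu|$ and $|A_\kappa\mu+b_\kappa|$ are at most δ.

**Step 4: propagate along a word.** For non-empty ω, put $D(\omega)=h(\omega)-h(w_{g(\omega)})$. This vanishes on one-token words. With $y=g(\omega)$,

$$D(\omega\kappa)=A_\kappa D(\omega)+(A_\kappa\mu+b_\kappa)-\mu+\big(A_\kappa\varphi(y)-\varphi(\kappa y)\big).$$

Hence $|D(\omega)|\le4\delta|\omega|$. Choose a non-empty probe word with the same product as ω. Its gap is at least $m$, so

$$\gamma(\omega)\ge m-4\sqrt2\,\delta\,(|\omega|+L).$$

Since $4\sqrt2<6$ and the empty word lies in $S$, this proves (ii). When $\varepsilon=0$, we obtain $\mu=0$, $b_\kappa=0$, $A_\kappa\varphi(y)=\varphi(\kappa y)$ and $D=0$. This proves (i). □

**Token-Dependent Readouts.** Suppose that $f(\omega\kappa)=C_\kappa h(\omega\kappa)+e_\kappa$ on non-empty words, and normalize the margin by $\max_\kappa\|C_\kappa\|_F$. Append an independent uniform token $\kappa'$ to (3), and use

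$$\Lambda\psi=\mathbb E\,C_{\kappa'}A(w_x\kappa')\,\psi((\kappa'x)^{-1}).$$

Since $\kappa'x$ is uniform, Lemmas 1 and 2 hold as before, and every maximizer is exact. Its output depends only on the product and the last token. Every such pair occurs among the new probe words, so the layer is correct on all non-empty words.

### A.3 Proof of Proposition 1

**Part (i).** Take the cyclic groups of orders Δ and Δ+1, each with a single generator. In each group, give the residue Δ−1 one label and all other residues the other label. The first label occurs at length Δ−1 in both tasks. Its next occurrence is at length 2Δ−1 in the first task and at length 2Δ in the second.

For the remaining parts, note that the margin is at most $\sqrt2$ when $k=2$ and both labels occur. Indeed, the gaps of two words with different labels sum to at most $2R|c_1-c_2|\le2\sqrt2R\|C\|_F$.

**Part (ii).** Take parity on one token, so that $L=3$. Let the token rotate the plane by $\pi+\alpha$, and put $h_0=(1,0)$ and $c_1=-c_2=h_0/\sqrt2$. The gap at length $T$ is $\sqrt2\cos(T\alpha)$. Thus $m^*=\sqrt2$, and $\varepsilon=\Theta(\alpha^2)$ on words of length at most 3. The layer errs at a length of order $1/\alpha$.

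**Part (iii).** Encode the labels by $\chi(\omega)\in\{\pm1\}$. For $|\omega|\le L$, put $h(\omega)=(\chi(\omega),\delta a_\omega)$ with orthonormal vectors $a_\omega$. These states are linearly independent. Hence $A_\kappa$ can send $h(\omega)$ to $h(\omega\kappa)$ when $|\omega|<L$, and to $(-\chi(\omega\kappa),0)$ when $|\omega|=L$. Reading the first coordinate gives margin $\sqrt{2/(1+\delta^2)}$ and mislabels every word of length $L+1$. □

### A.4 Proof of Corollary 1

The group $A_5$ is perfect, so its representations have determinant 1. Thus $\mathbf5$ is the only inadmissible one. With $\tau=(1+\sqrt5)/2$, the characters divided by their dimensions are:

| | order 2 | order 3 | order 5, first class | order 5, second class |
|---|---|---|---|---|
| $\mathbf3$ | −1/3 | 0 | τ/3 | (1−τ)/3 |
| $\mathbf3'$ | −1/3 | 0 | (1−τ)/3 | τ/3 |
| $\mathbf4$ | 0 | 1/4 | −1/4 | −1/4 |

**Lower bound.** Let $(t_{\mathbf3},t_{\mathbf3'},t_{\mathbf4})=(\frac38,\frac38,\frac14)$. Take the states $\varphi(z)=\bigoplus_\pi\sqrt{t_\pi/\dim\pi}\;\pi(z)$, viewing matrices as vectors, and the readout rows $c_z=\varphi(z)/\sqrt{60}$. The states have norm 1. By the table, distinct states have inner product at most $1/16$. The margin is therefore $15/(16\sqrt{60})$.

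**Upper bound.** Let $a$ be a uniform element of order 3 with probability $5/8$, and a uniform element of order 5 otherwise. By Schur's lemma and the table, $\mathbb E\,\pi(a)=I/16$ on each of $\mathbf3,\mathbf3',\mathbf4$.

Take a normalized representation layer with states $\varphi(z)$, and let $z$ be uniform. On input $z$, compare the outputs for the labels $z$ and $a^{-1}z$. The biases cancel on average, so

$$m\le\mathbb E\,\langle c_z,\varphi(z)-\varphi(az)\rangle\le\frac{15}{16\sqrt{60}}.\tag{8}$$

This determines $m^*$. Since $2/(m^*)^2<137<(5/4)^{23}$, Theorem 2 applies with $n=23$.

**Structure of a maximizer.** A maximizer is exact, and φ has mean zero by Appendix A.2. In any block with a non-zero state, the states therefore span a copy of $\mathbf3$, $\mathbf3'$ or $\mathbf4$. The transitions act isometrically on this subspace, so their scalar factors equal 1. If the subspace has dimension three, the determinant forces them to fix its complement. They thus define a non-trivial homomorphism into SO(4), which is faithful because $A_5$ is simple.

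Equality in (8) forces $c_z=\varphi(z)/\sqrt{60}$. It also forces every output difference averaged in (8) to equal $m^*$. Let $t_\pi$ now denote the fraction of the squared norm held by π. Averaging over each class of order 3 or 5 shows that the corresponding column of the table, weighted by $t_\pi$, sums to $1/16$. The class of order 3 gives $t_{\mathbf4}=1/4$. The two classes of order 5 then give $t_{\mathbf3}=t_{\mathbf3'}=3/8$. □

### A.5 Proof of Theorem 3

Let $\mathcal F_j$ be the space of polynomials of degree at most $j$ on $G$, with the Haar inner product. It is invariant under translations and inversion. Put $M=\dim\mathcal F_4\le(d^2+1)^4$. By translation invariance, the squares of an orthonormal basis of $\mathcal F_4$ sum to the constant $M$. Hence $\|\psi\|_\infty\le\sqrt M\|\psi\|_2$ on $\mathcal F_4$.

**Step 1: short words that integrate exactly.** By the variance identity, $\xi=1$ would give a non-zero mean-zero function invariant under every token, and hence under $G$. This is impossible, so $\xi<1$.

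Let $\nu_t$ be the law of $t$ concatenated independent copies of $u$, where $t=\lceil\log(3M^{3/2})/(1-\xi)\rceil$. For unit vectors $\psi,\psi'\in\mathcal F_2$,

$$\Big|\mathbb E_{\nu_t}\psi\psi'-\int_G\psi\psi'\Big|\le\sqrt M\,\xi^t\,\|\psi\psi'\|_2\le M\xi^t\le\frac1{3\sqrt M}.$$

So the Gram operator Γ of $\nu_t$ on $\mathcal F_2$ satisfies $\|\Gamma-I\|\le1/(3\sqrt M)$. The function $q=\Gamma^{-1}1$ then has $\|q-1\|_\infty\le1/2$. Therefore $\hat\nu(w)=q(g(w))\nu_t(w)$ is a probability distribution that integrates $\mathcal F_2$ exactly. It gives positive mass to the empty word. Set $L=2t+1$.

**Step 2: lifting.** Let $\mathcal E$ be the mean-zero part of $\mathcal F_1$. By Step 1, an orthonormal basis $(\psi_i)$ of $\mathcal E$ remains orthonormal and mean-zero under $\hat\nu$. By invariance, $\sum_i\psi_i(x)\psi_i(y)$ has the form $K(x^{-1}y)$.

Define $r$, $T_\omega$ and $P$ on $\mathcal E\otimes\mathbb R^N$ as before. For an interpolating layer and independent words $w,w'\sim\hat\nu$, put

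$$\varphi(y)=\mathbb E\,K(g(w)^{-1}y)\,h(w),\qquad\Lambda\psi=\mathbb E\,CA(w')\,\psi(g(w')^{-1}).$$

Then φ is the orthogonal projection of $h$ onto $\mathcal E\otimes\mathbb R^N$ in $L^2(\hat\nu)$, so $\|\varphi\|\le R$. Exact integration of $\mathcal F_2$ also gives $\|\Lambda\|_F\le\|C\|_F$.

Let $\omega=w\,u\,w'$. We evaluate $\mathbb E\,K(g(\omega)^{-1}z)f(\omega)$ in two ways, averaging over $w$ first. Since $f(\omega)=F(\omega)$, and the entries of $F$ lie in $\mathcal F_1$, it equals $F(z)-\int_GF$. Alternatively, expand $f$ by the recurrence. The terms independent of $w$ vanish because $K$ has mean zero, and the remainder is $\Lambda r(z)P\varphi$. Thus

$$F(z)=\int_GF+\Lambda\,r(z)\,P\varphi.$$

This is an interpolating layer of cost at most $\|C\|_F\|P\varphi\|$. Its states span at most $\dim\mathcal E$ dimensions, because $r$ is a multiple of the regular action on $\mathcal E$. Compactness now shows that the minimum cost is attained. It is positive because $F$ is not constant.

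**Step 3: equality.** A minimizer has $\|P\varphi\|=\|\varphi\|=R$. Hence $T_\kappa\varphi=\varphi$, and $h(w)=\varphi(g(w))$ on the support of $\hat\nu$. In particular $h_0=\varphi(1)$. Moreover,

$$R^2\ge\mathbb E|h(w\kappa)|^2=R^2+|b_\kappa|^2,$$

so $b_\kappa=0$ and the layer is exact. The entries of $C\varphi+e-F$ lie in $\mathcal F_1$ and vanish on the support of $\hat\nu$. By Step 1, they vanish on $G$.

**Step 4: permutation matrices.** Every irreducible constituent of $\mathcal F_4$ occurs in the permutation representation π on 4-tuples of states. Let $a$ be a unit vector with sum zero on each orbit. On an orbit $O$, some entry has absolute value at least $|a_O|/\sqrt{|O|}$. A path of at most $|O|$ token edges joins it to an entry that is zero or has the opposite sign. Cauchy–Schwarz along these paths gives $\sum_\kappa|\pi(\kappa)a-a|^2\ge d^{-8}$. For independent copies $u,u'$,

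$$1-|\mathbb E\,\pi(g(u))a|^2=\tfrac12\,\mathbb E|\pi(g(u))a-\pi(g(u'))a|^2\ge\sigma^{-2}d^{-8}.$$

Thus $1-\xi\ge1/(2\sigma^2d^8)$. □

### A.6 Proof of Theorem 4

We use two published facts.

- A real-analytic function with compact sublevel sets on an analytic Riemannian manifold has finitely many critical values in each bounded interval, and each of its gradient descent trajectories converges to a critical point. Both statements follow from the gradient inequality of Łojasiewicz (1984).
- Let a $C^1$ map have an invertible derivative everywhere. The points whose iterates converge to a fixed point with an eigenvalue of modulus greater than 1 form a null set (Lee et al., 2019).

The objective (2) is analytic. Its sublevel sets are compact: weight decay bounds $B$ and $C$, and the loss then bounds $e$ because every label occurs.

**Part (i), Step 1: a gap that is independent of the width.** Each block contributes its outputs on the support of ν and its penalty. Together these form a vector in $\mathbb R^{n_0}$, where $n_0=k|\operatorname{supp}\nu|+1$. By Carathéodory's theorem for cones, the sum of these vectors is a combination of at most $n_0$ of them with coefficients $t_j>0$. Multiply the weights $(B_j,C_j)$ of those blocks by $\sqrt{t_j}$, discard the other blocks, and pad with zero blocks.

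This gives $n_0$ blocks with the same training outputs and the same $J$. Each retained block's gradients are only rescaled, so critical points remain critical. Hence $J^*$ is attained with $n_0$ blocks, and every critical value at any width is also one at width $n_0$. So there is $\varepsilon_0>0$ such that, at every width, $J$ has no critical value in $(J^*,J^*+\varepsilon_0)$.

**Step 2: frozen rotations.** Set $\eta=0$, and stack the readouts of block $j$ into $C_j\in\mathbb R^{4k\times p}$. The cross-entropy term is a convex function Φ of $e$ and the matrices $W_j=C_jB_j^\top$. Let $Z_j=\nabla_{W_j}\Phi$. Consider a critical point with positive semidefinite Hessian. There,

$$\nabla_e\Phi=0,\qquad Z_jB_j=-\lambda C_j,\qquad Z_j^\top C_j=-\lambda B_j.$$

If $B_j$ has rank four, then $Z_j^\top Z_j=\lambda^2I$. Otherwise, choose a unit vector $a$ with $B_ja=0$, so that also $C_ja=0$. The direction $(\dot B_j,\dot C_j)=(xa^\top,za^\top)$ has second derivative $2z^\top Z_jx+\lambda(|x|^2+|z|^2)$, which must be non-negative. In both cases $\|Z_j\|\le\lambda$.

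It follows that $\langle Z_j,C'B'^\top\rangle+\frac\lambda2(\|B'\|_F^2+\|C'\|_F^2)\ge0$ for all $B',C'$, with equality at $(B_j,C_j)$. By convexity of Φ, the point minimizes the frozen objective. Applying the second fact to the time-one map of the flow shows that the frozen flow almost surely converges to such a minimizer.

**Step 3: slow rotations.** Fix an optimal layer with $n_0$ blocks. Choose neighbourhoods of its rotation tuples within which $J<J^*+\varepsilon_0/2$. Each has Haar measure at least some $c\in(0,1)$. With probability at least $1-n_0(1-c)^{\lfloor n_{\mathbb H}/n_0\rfloor}$, the initialization has a distinct block in each neighbourhood.

In that event, the frozen flow almost surely falls below $J^*+\varepsilon_0$ at a finite time. By continuous dependence on η, so does the flow for all sufficiently small $\eta>0$. This flow converges to a critical point, whose value is $J^*$ by Step 1.

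**Part (ii).** By Lemma 3(i), choose $v$ of length $O(\log(1/\lambda))$ with $\sqrt2\,\theta(v)<\lambda$. Let ν be the law of (3). For $\Sigma=G$, its tokens are independent and uniform given the length.

Cross-entropy is convex and $\sqrt2$-Lipschitz in the outputs. Moreover, $\sum_j\|B_j\|_F^2=\|\varphi\|^2+|\mu|^2$. The representation layer $f^+$ can be built from pure rotation blocks, so its objective is at least $J^*$. Jensen's inequality, Lemma 1 and (6) therefore give

$$J\ge J^*+\frac\lambda2\big(|\mu|^2+\|\varphi_+\|^2-\|P\varphi_+\|^2\big)+\frac{\lambda-\sqrt2\,\theta(v)}2\big(\|\varphi_-\|^2+\|\Lambda_-\|_F^2\big).$$

At a minimizer, $\mu=0$, $\varphi_-=0$ and $\|P\varphi\|=\|\varphi\|$. By (4) and the choice $w_\kappa=(\kappa)$, the layer is exact.

Now scale an optimal representation layer to $R=\|C\|_F=\sqrt t$, where $t=\log(1/\lambda)/m^*$. For every ν, this shows that

$$J^*\le\lambda(t+k).\tag{9}$$

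For small λ, the right side is less than $(\log2)/|G|$. Under (3) the product is uniform on $G$, so an exact minimizer has cross-entropy below $\log2$ at every group element. It is therefore correct on all non-empty words.

**Part (iii).** By (9), a minimizer has $R\|C\|_F\le t+k$. Also by (9), every training word satisfies

$$\nu(\omega)\log\big(1+e^{-\gamma(\omega)}\big)\le\lambda(t+k).$$

Hence $\gamma(\omega)\ge\log(1/\lambda)-O(\log\log(1/\lambda))$, and the margin is at least $(1-o(1))m^*$. By Theorem 2, it is at most $m^*$. □
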